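# Classifiers with hinge loss and ℓ₁ penalty at resolutions finer than the sample

Claude

*Autonomous unpublished manuscript*

We study the ℓ₁ penalized minimum hinge loss classifier on a Haar system whose size is polynomially larger than the sample size $n$. We prove an oracle inequality for every value of the smoothing parameter, zero included, and matching lower bounds for boundary fragments. As a function of the smoothing parameter, the risk is a staircase: its exponent jumps at the first few integer multiples of $H/n$, where $H$ is the largest supremum norm of a base function. On the first step the classifier fits almost all noisy labels, and the resolution level does the smoothing. With Haar functions normalized in $L_q$, the unpenalized classifier of minimal ℓ₁ norm can reach the minimax rate, up to a logarithm, if and only if $q\ge 3+1/(\kappa-1)$, where $\kappa$ is the margin parameter.

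*Keywords:* binary classification; boundary fragment; Haar system; hinge loss; interpolation; margin; oracle inequality

## 1. Introduction

Consider a pair $(X,Y)$ with distribution $P$, where $X\in[0,1)^d$, $d\ge2$, and $Y\in\{-1,+1\}$. Write $Q$ for the law of $X$ and $\eta(x):=P(Y=1|X=x)$. A function $f$ predicts the label $\operatorname{sign}f(X)$, with $\operatorname{sign}0=+1$. Bayes' rule is $f^*:=\operatorname{sign}(2\eta-1)$. Given independent copies $(X_i,Y_i)$, $i\le n$, and the hinge function $l(z):=(1-z)_+$, put

$$R_n(f):=\frac1n\sum_{i=1}^n l(Y_if(X_i)),\qquad R(f):=\mathbb E\,l(Yf(X)).$$

The excess risks for hinge loss and for prediction error are

$$\mathcal E(f):=R(f)-R(f^*),\qquad \mathcal E_0(f):=\int_{\operatorname{sign}f\ne f^*}|2\eta-1|\,dQ .$$

Fix a resolution level $L$ and let $m:=2^{dL}$. We call dyadic cubes of side $2^{-L}$ *cells*, and those of side $2^{1-L}$ *blocks*. The univariate Haar system consists of the constant 1 and, for each dyadic interval of length at least $2^{1-L}$, the function equal to $+1$ on its left half, $-1$ on its right half and 0 elsewhere. The tensor products $\chi_1,\dots,\chi_m$ form an orthogonal basis of the functions that are constant on cells. Let $S_j$ be the support of $\chi_j$ and $|S_j|$ its volume. For a fixed $2\le q<\infty$, the base functions are

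$$\psi_j:=|S_j|^{-1/q}\chi_j,\qquad H:=\max_j\|\psi_j\|_\infty=(m/2^d)^{1/q}.$$

They are orthonormal when $q=2$. Each block is the support of one base function, which has height $H$.

With $f_\alpha:=\sum_j\alpha_j\psi_j$ and $I(\alpha):=\sum_j|\alpha_j|$, the estimator is $\hat f_n:=f_{\hat\alpha}$, where

$$\hat\alpha\in\arg\min_{\alpha\in\mathbb R^m}\{R_n(f_\alpha)+\lambda I(\alpha)\}.\tag{1}$$

For $\lambda=0$ we take a minimizer of $R_n$ with smallest ℓ₁ norm. If the data can be separated, this is the *maximum ℓ₁ margin classifier*. All results hold for any choice among the minimizers.

Tarigan and van de Geer (2006) proved an oracle inequality for estimators of this form, minimized over a suitably restricted set, with $\lambda$ of order $\sqrt{\log n/n}$. They applied it to the Haar system with $d=q=2$. Their Condition C, which they describe as technical, is $H\le\sqrt{n/\log n}$. It stops the resolution while a typical cell still holds many observations. We ask what (1) does when the resolution is increased far beyond this point.

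The answer is simplest for $d=q=2$, Lipschitz decision boundaries and margin parameter $\kappa\le2$. If $n\lambda/H$ lies between the integers $k-1$ and $k$, and stays away from $k$, then the worst-case excess prediction error has exact order

$$\min\Big\{1,\ \Big(\frac nm\Big)^k+\max\Big(\lambda,\frac{\sqrt m}{n}\Big)\Big\}.\tag{2}$$

So a change of one per cent in $\lambda$ can change the exponent of the rate. Moreover, for $m=n^a$ with $1<a<2$, the estimator converges at a polynomial rate even at $\lambda=0$.

Later oracle inequalities for Lipschitz losses, such as those of van de Geer (2008) and Alquier *et al.* (2019), need a penalty that dominates the empirical process. This fails on the steps of (2). For the maximum ℓ₁ margin classifier, the bounds of Chinot *et al.* (2022) tend to zero when the fraction of wrong labels does. With a constant fraction of wrong labels and $m$ Gaussian features, Stojanovic *et al.* (2022) obtain the exact order $(\log(m/n))^{-1/2}$ for the disagreement with Bayes' rule. Logarithmic rates also govern ℓ₁ interpolation in Gaussian regression (Chatterji and Long 2022; Wang *et al.* 2022; see also Kur and Pathak 2026; Su *et al.* 2026). Donhauser *et al.* (2022) obtain polynomial rates by passing to ℓ_p norms with $p>1$. Corollary 4.1 below shows that, on a Haar system, the maximum ℓ₁ margin classifier itself can be minimax up to a logarithm.

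Section 2 states the oracle inequality, and Section 3 explains the role of its conditions. Section 4 gives the exact rates for boundary fragments. The proofs are in Sections 5 and 6.

## 2. An oracle inequality for all values of the smoothing parameter

### 2.1. Conditions and main theorems

Fix $A\ge2$, $0<\varepsilon<1$ and $D\ge2$.

**Condition I.** *$Q$ has a Lebesgue density with values in $[1/A,A]$.*

**Condition II.** *We have $1/A\le\eta\le1-1/A$.*

**Condition III.** *We have $n^{1+\varepsilon}\le m\le n^D$.*

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d,q,A,\varepsilon,D$, and in Sections 4 and 6 also on the parameters $\gamma,r$ introduced there. We assume that $n$ exceeds a constant of the same kind. No constant depends on $\lambda$.

Define

$$\mu:=n\lambda/H,\qquad k:=\lceil\mu\rceil\vee1,\qquad \Lambda:=\lambda\vee(H/n).$$

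We call $k$ the *step* and $\Lambda$ the *effective smoothing parameter*. The margin enters through

$$M(z):=\int(z-|2\eta-1|)_+\,dQ .$$

A *grid of size $N$* is a partition of $[0,1)^d$ into $N$ dyadic rectangles that are translates of each other and unions of cells. Let $N_*$ be the smallest real number $N\ge1$ with

$$\Lambda N^{1/2-1/q}\ge(\log n)^d/\sqrt n.\tag{3}$$

For $q=2$, Condition III gives $N_*=1$.

**Theorem 2.1.** *Assume Conditions I–III and let $\lambda\ge0$. Let $f_0$ take values $\pm1$ and be constant on the pieces of a grid of size $N$. Put*

$$z:=\Lambda(N\vee N_*)^{1-1/q}+(n/m)^{(k-1)\vee1}.$$

*Then*

$$\mathbb E[\mathcal E(\hat f_n)\wedge1]\le C\{\mathcal E(f_0)+M(Cz)+(n/m)^k+n^{-2}\}.\tag{4}$$

The first two terms are an approximation error and an estimation error, and one may minimize over $f_0$. The third is the volume on which $\hat f_n$ follows clusters of $k$ noisy labels. The next theorem shows that it cannot be removed.

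**Theorem 2.2.** *Assume Conditions I–III.*

(i) *If $\mu<k\le n$, then*

$$\mathbb E\,\mathcal E_0(\hat f_n)\ge\frac12\Big(\frac{n}{A^2km}\Big)^k\int|2\eta-1|\,dQ .$$

(ii) *If $\mu<1$, the expected number of indices $i$ with $Y_i\hat f_n(X_i)<1$ is at most $2^dAn^2/m$.*

### 2.2. Interpolating classifiers

For $\mu<1$ the training error tends to zero, although Bayes' rule errs on a fixed fraction of the sample. Moving the value at an isolated observation by one unit costs $1/H$ in ℓ₁ norm. The coarse part of the classifier therefore still pays a multiple of the hinge loss, and behaves as if $\lambda$ were $H/n$.

Giving each observation a private coordinate to absorb its slack is an old device (Freund and Schapire 1999). Interpolation by a regular function plus narrow spikes appears in Wyner *et al.* (2017), Belkin *et al.* (2019) and Haas *et al.* (2023). Here the spikes are not private. Observations that share one produce the higher steps of (2), and they also distort the loss seen by the coarse part.

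### 2.3. The quadratic penalty

For $q=2$ we have $\sum_j\alpha_j^2=\int f_\alpha^2$. With this penalty in place of $I(\alpha)$, the minimizer vanishes on every empty cell, whatever $\lambda>0$. The quadratic penalty is thus inconsistent throughout the range of Condition III.

## 3. On Conditions I, II and III

Condition III keeps the clusters of observations bounded in size. Condition I lets us pass between $L_1(Q)$ and the Lebesgue norm $\|\cdot\|_1$. Condition II makes the hinge risk grow linearly outside $[-1,1]$, so that no bound on $\|\hat f_n\|_\infty$ is needed.

**Lemma 3.1.** *Under Condition II, for $0<z\le1/A$,*

$$z\int|f-f^*|\,dQ\le\mathcal E(f)+2M(z).$$

**Proof.** The function $t\mapsto\eta l(t)+(1-\eta)l(-t)$ equals $1-(2\eta-1)t$ on $[-1,1]$, and grows with slope at least $1/A$ away from this interval. If $f^c$ is $f$ clipped to $[-1,1]$, then

$$\mathcal E(f)\ge\int|2\eta-1|\,|f^c-f^*|\,dQ+A^{-1}\int(|f|-1)_+\,dQ.\tag{5}$$

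Now use $z\le|2\eta-1|+(z-|2\eta-1|)_+$ and $|f^c-f^*|\le2$. □

Inequality (5) also gives the bound $\mathcal E_0\le\mathcal E\wedge1$ of Zhang (2004). The next lemma is a version of the wavelet inequality in Tarigan and van de Geer (2006, Section 3.2.1).

**Lemma 3.2.** *Given a grid of size $N$, let $\mathcal J$ consist of those $j$ for which each side of $S_j$ is at least as long as the corresponding side of the grid. Functions constant on the pieces of the grid have coefficients supported in $\mathcal J$. For all $\alpha$,*

$$\sum_{j\in\mathcal J}|\alpha_j|\le C_dN^{1-1/q}\|f_\alpha\|_1,$$

*where $C_d$ depends only on $d$.*

**Proof.** For $j\notin\mathcal J$, the function $\chi_j$ integrates to zero over each piece. Next, $\alpha_j=|S_j|^{1/q-1}\int f_\alpha\chi_j$. A point lies in one dyadic rectangle of each shape, and a rectangle is the support of at most $2^d$ base functions. So $\sum_{j\in\mathcal J}|S_j|^{1/q-1}1_{S_j}$ is bounded by a product of $d$ geometric sums, which is at most $C_dN^{1-1/q}$. □

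## 4. An example: boundary fragments

Write $x=(u,v)$ with $u\in[0,1)^{d-1}$. Fix $\gamma\ge0$ and $r\ge1$. Let $\mathcal P$ be the class of distributions that satisfy Conditions I and II and, for some $g$ with values in $[1/4,3/4]$, the following assumptions.

**Assumption 1.** *For all $u,u'$, we have $|g(u)-g(u')|\le A|u-u'|^{1/r}$.*

**Assumption 2.** *For $v\neq g(u)$,*

$$|g(u)-v|^\gamma/A\le(2\eta(u,v)-1)\operatorname{sign}(g(u)-v)\le A|g(u)-v|^\gamma .$$

For $d=2$ this is, up to constants, the setting of Tarigan and van de Geer (2006, Section 4). We take $A$ larger than a constant depending on $d,q,\varepsilon,D,\gamma,r$. Put

$$\kappa:=1+\gamma,\qquad\rho:=(d-1)r,\qquad\beta:=\frac{\kappa}{2\kappa-1+\rho}.$$

Define $h$ and $h_n$ by

$$\Lambda=h^{\gamma+(1+\rho)(1-1/q)},\qquad h_n^{2\kappa-1+\rho}=(\log n)^{2d+1}/n.\tag{6}$$

For $q=2$ we have $h^\kappa=\Lambda^{2\beta}$, and $h\ge h_n$ follows from Condition III. Finally, let

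$$e_1:=1,\qquad e_k:=\min\Big\{k,\frac{(k-1)\kappa}{\kappa-1}\Big\}\quad(k\ge2),$$

with $e_k=k$ when $\kappa=1$.

**Theorem 4.1.** *Assume Condition III and $h\ge h_n$, and put*

$$\Delta:=\min\{1,\ h^\kappa+m^{-\kappa/(dr)}+(n/m)^{e_k}\}.$$

*Then*

$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_0(\hat f_n)\le\sup_{P\in\mathcal P}\mathbb E[\mathcal E(\hat f_n)\wedge1]\le C\Delta .$$

*If $\mu\le k-\varepsilon$, then also*

$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_0(\hat f_n)\ge c\Delta .$$

Formula (2) is a special case. For instance, let $d=q=2$, $r=\kappa=1$ and $m\asymp n^{1.1}$. For fixed $\mu$ in $(0,1)$, $(1,2)$, $(2,3)$, $(3,4)$ and $(4,5)$, the rates are $n^{-0.1}$, $n^{-0.2}$, $n^{-0.3}$, $n^{-0.4}$ and $n^{-0.45}$.

The second entry in $e_k$ comes from a separate effect. Clusters with conflicting labels pull the classifier towards zero, and can make it vanish on almost all of a strip around the boundary.

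**Corollary 4.1.** *Let $\lambda=0$ and $r\le2\kappa-1$. Let $D\ge q$ and let $\varepsilon$ be small enough. Every estimator has worst-case expected excess prediction error at least $cn^{-\beta}$ over $\mathcal P$. For $\hat f_n$ this worst-case risk behaves as follows.*

(i) *If $(q-3)\gamma<1$, its minimum over the $m$ allowed by Condition III has exact order $n^{-\beta_q}$, where*

$$\beta_q:=\frac{\kappa}{\kappa+\rho+(2\kappa-1)/(q-1)}<\beta .$$

(ii) *If $(q-3)\gamma\ge1$, a suitable $m$ makes it at most $C((\log n)^{2d+1}/n)^\beta$.*

(iii) *If $(q-4)\gamma>1+\rho$, then for the $m$ in* (ii), *with probability tending to one, $Y_i\hat f_n(X_i)\ge1$ for all $i$. On this event $\hat f_n$ is a maximum ℓ₁ margin classifier.*

For the orthonormal system the best exponent is thus $\beta_2=\beta/(1+\beta)$. The same holds for $\lambda$ of order $\sqrt{\log n/n}$, which lies on the first step.

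**Remark 4.1.** The resolution in Corollary 4.1 depends on $\kappa$ and $r$, so the corollary does not assert adaptivity. We claim no matching lower bound at the jumps $\mu=k$.

## 5. Proof of Theorems 2.1 and 2.2

We may assume $\lambda>0$. Indeed, the set of $(s,t)$ with $s\ge R_n(f_\alpha)$ and $t\ge I(\alpha)$ for some $\alpha$ is a polyhedron. So the solutions for $\lambda=0$ are the solutions for all sufficiently small $\lambda>0$. The threshold can be taken non-random, because there are finitely many configurations of cells and labels.

### 5.1. Eliminating the fine coefficients

By Lemma 3.2 with $N=m$, there is $C_0\ge1$, depending only on $d$, such that $\|f_\alpha\|_1\le2^d/m$ implies $I(\alpha)\le C_0/H$. Set

$$b:=4D+11,\qquad k_1:=\lceil2(b+D+1)/\varepsilon\rceil,$$

and fix a power of two $K$ with $K^{1/q}\ge8C_0k_1^2$.

Dyadic cubes of side $K2^{-L}$ are called *boxes*, and $n_B$ is the number of observations in the box $B$. An index $j$ is *fine* if $S_j$ lies in a box, and *coarse* otherwise. For coarse $j$,

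$$\|\psi_j\|_\infty\le K^{-1/q}H.\tag{7}$$

A vector $\alpha$, or the function $f_\alpha$, is called coarse if its fine coefficients vanish. For $f$ constant on cells, define the convex function

$$\Phi_B(f):=\min_\theta\Big\{\frac1{\mu\wedge1}\sum_{X_i\in B}l\big(Y_i(f+f_\theta)(X_i)\big)+n\Lambda I(\theta)\Big\},\tag{8}$$

where $\theta$ is supported on $\{j:S_j\subset B\}$. Put

$$J(\alpha):=\frac1n\sum_B\Phi_B(f_\alpha)+\Lambda I(\alpha).$$

Let $\bar\alpha$ be the coarse part of $\hat\alpha$ and $\bar f:=f_{\bar\alpha}$. Since $\Lambda=\lambda/(\mu\wedge1)$, the value $J(\bar\alpha)$ is the minimum in (1) divided by $\mu\wedge1$. By the triangle inequality for $I$, we have $J(\bar\alpha)\le J(\alpha)$ for every $\alpha$, coarse or not. In each box, the fine part of $\hat\alpha$ solves (8) with $f=\bar f$.

The majority vote in each cell minimizes $R_n$ and has all coefficients in $[-1,1]$. Hence $I(\hat\alpha)\le m$.

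**Lemma 5.1.** *Suppose $n_B\le k_1$.*

(a) *If $n_B\le(k-1)\vee1$, then $\Phi_B(f)=\sum_{X_i\in B}l(Y_if(X_i))$.*

(b) *We have $|\Phi_B(f)-\Phi_B(f')|\le C_0\sum_{X_i\in B}|f-f'|(X_i)$.*

(c) *Every minimizer in* (8) *satisfies $I(\theta)\le(C_0/H)\sum_{X_i\in B}(1+|f(X_i)|)$, and $\theta=0$ if $n_B<k$.*

**Proof.** Adding $f_\theta$ lowers the sum of the hinge losses by at most $n_BHI(\theta)$, at the price $n\lambda I(\theta)=\mu HI(\theta)$. If $n_B<k$, then $n_B<\mu$, so $\theta=0$. If $\mu\le1$ and $n_B=1$, the expression in (8) is at least $l(Y_if(X_i))$. A multiple of the base function on the block of $X_i$ attains this value. This proves (a) and the last claim of (c).

Let $U_1\times\dots\times U_d$ be an occupied cell of $B$. Since $K>k_1$, the $s$th side of $B$ contains a dyadic interval $U_s'$ of length $2^{-L}$ that contains the $s$th coordinate of no observation in $B$. The function $\bigotimes_s(1_{U_s}-1_{U_s'})$ equals 1 on the given cell and 0 on the other occupied cells. Its factors have mean zero, so it is a combination of fine base functions in $B$. Its coefficients have ℓ₁ norm at most $C_0/H$.

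The values on occupied cells can therefore be changed separately, at a cost in ℓ₁ norm of at most $C_0/H$ per unit. This gives (b) for $\mu<1$, where $n\Lambda=H$. For $\mu\ge1$, (b) follows from the Lipschitz property of $l$. For (c), compare with the $\theta$ that moves each occupied cell to its majority label and so minimizes the loss. □

### 5.2. The empirical process over boxes

Let $\mathbb P^\circ$ and $\mathbb E^\circ$ refer to a Poisson sample with intensity $nP$. In this model the boxes are independent. The sample has size $n$ with probability at least $1/(e\sqrt n)$, so

$$\mathbb P(\cdot)\le e\sqrt n\,\mathbb P^\circ(\cdot).\tag{9}$$

Let $\Omega$ be the event on which:

- every box, and every $S_j$ with $|S_j|\le n^{\varepsilon/2}/m$, holds at most $k_1$ observations;
- every $S_j$ holds at most $C(n|S_j|+\log n)$ observations.

A set of the first kind violates its bound with probability at most $(An^{-\varepsilon/2})^{k_1+1}$. With the Poisson tail bound for the second kind, we get $\mathbb P^\circ(\Omega^c)\le n^{-b}/2$ for suitable $C$. Hence $\mathbb P(\Omega^c)\le n^{-2}$.

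Define

$$R_B(f):=\mathbb E[l(Yf(X))1\{X\in B\}],\qquad\tilde R_B(f):=n^{-1}\mathbb E^\circ[\Phi_B(f)1\{n_B\le k_1\}],$$

and $\tilde R:=\sum_B\tilde R_B$. Put

$$\tilde k:=((k-1)\vee1)\wedge k_1,\qquad\omega:=(n/m)^{\tilde k}.$$

If $k>k_1$, then $\omega\le n^{-2}\le\Lambda$. So $\omega\le z$ in all cases.

**Lemma 5.2.** *For each box,*

$$|(\tilde R_B-R_B)(f)-(\tilde R_B-R_B)(f')|\le C_1\omega\int_B|f-f'| .$$

*For uniform $Q$, the constant $C_1$ does not depend on $A$.*

**Proof.** By Lemma 5.1(a) and (b), the left-hand side is at most

$$\frac{C_0+1}{n}\,\mathbb E^\circ\Big[1\{n_B>\tilde k\}\sum_{X_i\in B}|f-f'|(X_i)\Big]=(C_0+1)\,\mathbb P^\circ(n_B\ge\tilde k)\int_B|f-f'|\,dQ .$$

Moreover, $\mathbb P^\circ(n_B\ge\tilde k)\le(nQ(B))^{\tilde k}$. □

**Lemma 5.3.** *Let $F_B(f)$ depend only on $f$ and the observations in $B$. Suppose that it satisfies the bound of Lemma* 5.1(b), *that $F_B(0)=0$, and that $F_B\equiv0$ when $n_B>k_1$. With $\mathbb P$-probability at least $1-n^{-2}$, all $\alpha$ with $I(\alpha)\le2m$ satisfy*

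$$\frac1n\sum_B\big(\mathbb E^\circ F_B(f_\alpha)-F_B(f_\alpha)\big)\le\frac\Lambda4I(\alpha)+C\Lambda\sum_{j\text{ fine}}|\alpha_j|+C\Lambda N_*^{1-1/q}\|f_\alpha\|_1+n^{-2}.\tag{10}$$

**Proof.** Let $\tau_j:=2C_0k_1^2\Lambda$ for fine $j$. For coarse $j$, let

$$\tau_j:=\Lambda/4+C|S_j|^{1/2-1/q}\sqrt{\log n/n}\;1\{|S_j|>1/N_*\}.$$

There are at most $L^{d-1}$ shapes of support with a given volume. The argument of Lemma 3.2 therefore gives

$$\sum_{|S_j|>1/N_*}|S_j|^{1/2-1/q}|\alpha_j|\le CL^{d-1}N_*^{1/2}\|f_\alpha\|_1 .$$

By (3) and $L\le C\log n$, the sum $\sum_j\tau_j|\alpha_j|$ is bounded by the first three terms on the right of (10). Let $Z\ge0$ be the supremum, over $I(\alpha)\le2m$, of the left-hand side of (10) minus this sum. By (9) and Markov's inequality, it suffices to show that $\mathbb E^\circ Z\le n^{-5}$.

Symmetrization with independent signs $\sigma_B$ gives

$$\mathbb E^\circ Z\le\mathbb E^\circ\sup_\alpha\Big\{\frac2n\sum_B\sigma_BF_B(f_\alpha)-\sum_j\tau_j|\alpha_j|\Big\}.$$

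We now use the contraction argument of Maurer (2016), conditionally on the data. Consider a box with $n_B\le k_1$. With new independent signs $\sigma_i$, put

$$\phi(\alpha):=\frac2nF_B(f_\alpha),\qquad W(\alpha):=\frac{2C_0k_1}n\sum_{X_i\in B}\sigma_if_\alpha(X_i).$$

Since $\mathbb E|\sum\sigma_ia_i|\ge\max|a_i|$, we have $\phi(\alpha)-\phi(\alpha')\le\mathbb E|W(\alpha)-W(\alpha')|$. For any bounded function $G$, it follows that

$$\begin{aligned}\mathbb E\sup(\sigma_B\phi+G)&=\tfrac12\sup_{\alpha,\alpha'}\{\phi(\alpha)-\phi(\alpha')+G(\alpha)+G(\alpha')\}\\&\le\tfrac12\mathbb E\sup_{\alpha,\alpha'}\{W(\alpha)-W(\alpha')+G(\alpha)+G(\alpha')\}=\mathbb E\sup(W+G).\end{aligned}$$

The absolute value was dropped by the symmetry between $\alpha$ and $\alpha'$. Applying this to one box after another yields

$$\mathbb E^\circ Z\le2m\,\mathbb E^\circ\max_j(|\xi_j|-\tau_j)_+,\qquad\xi_j:=\frac{2C_0k_1}n\sum_i\sigma_i\psi_j(X_i),$$

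where the sum runs over observations in boxes with $n_B\le k_1$.

Suppose that $\Omega$ holds. If $|S_j|\le n^{\varepsilon/2}/m$, which includes all fine $j$, then $|\xi_j|\le2C_0k_1^2\|\psi_j\|_\infty/n\le\tau_j$, by (7) and the choice of $K$. For all other $j$, Hoeffding's inequality gives, outside an event of probability $n^{-b}/2$,

$$|\xi_j|\le C|S_j|^{1/2-1/q}\sqrt{\log n/n}+Cn^{-\varepsilon/(2q)}(\log n)H/n .$$

The second term is $o(\Lambda)$. By (3), so is the first when $|S_j|\le1/N_*$. Thus $|\xi_j|\le\tau_j$ for all $j$, with probability at least $1-n^{-b}$.

Finally, $\max_j|\xi_j|$ is at most $CH/n$ times the sample size. The Cauchy–Schwarz inequality gives $\mathbb E^\circ Z\le CmHn^{-b/2}\le n^{-5}$. □

### 5.3. Proof of Theorem 2.1

Write $f_0=f_{\alpha^0}$ and $\delta:=\bar\alpha-\alpha^0$, so that $I(\delta)\le2m$. Let $\mathcal J$ be as in Lemma 3.2. Every fine $j$ with $\delta_j\ne0$ lies in $\mathcal J$, and

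$$I(\bar\alpha)-I(\alpha^0)\ge I(\delta)-2\sum_{j\in\mathcal J}|\delta_j|.\tag{11}$$

Apply Lemma 5.3 to $F_B(f):=1\{n_B\le k_1\}(\Phi_B(f_0+f)-\Phi_B(f_0))$, and work on the intersection of its event with $\Omega$. From $J(\bar\alpha)\le J(\alpha^0)$, (11) and Lemmas 3.2 and 5.2, we obtain

$$\mathcal E(\bar f)+\tfrac34\Lambda I(\delta)+z\|f_\delta\|_1\le\mathcal E(f_0)+C_2z\|f_\delta\|_1+n^{-2}.$$

Let $z':=2AC_2z$. If $z'>1/A$, then (4) is trivial for large $C$, because $M(2)\ge1$. Otherwise, Condition I and Lemma 3.1 give

$$C_2z\|f_\delta\|_1\le\tfrac12\mathcal E(\bar f)+\tfrac12\mathcal E(f_0)+2M(z').$$

Hence

$$\mathcal E(\bar f)+\Lambda I(\delta)+z\|f_\delta\|_1\le3\mathcal E(f_0)+4M(z')+2n^{-2}=:V.\tag{12}$$

It remains to bound the fine part. If $k>k_1$, it vanishes on $\Omega$. Otherwise let $\mathcal I$ index the observations in boxes with $k\le n_B\le k_1$. A fine base function has $\|\psi_j\|_1\le K^dH/m$, so Lemma 5.1(c) gives

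$$\|\hat f_n-\bar f\|_1\le\frac Cm\sum_{i\in\mathcal I}\big(2+|f_\delta(X_i)|\big).$$

Apply Lemma 5.3 once more, to $F_B(f):=-1\{k\le n_B\le k_1\}\sum_{X_i\in B}|f(X_i)|$. Computing the mean as in Lemma 5.2 and using (12), we find

$$\frac1n\sum_{i\in\mathcal I}|f_\delta(X_i)|\le C(n/m)^{k-1}\|f_\delta\|_1+CV .$$

By (5), $\|f_\delta\|_1\le2+A^2V$. So, outside an event of probability $3n^{-2}$,

$$\mathcal E(\hat f_n)\le\mathcal E(\bar f)+A\|\hat f_n-\bar f\|_1\le C\{V+(n/m)^k+\#\mathcal I/m\}.$$

Since $\mathbb E\,\#\mathcal I\le Cn(n/m)^{k-1}$, this proves (4). □

### 5.4. Proof of Theorem 2.2

Suppose a block holds exactly $k>\mu$ observations, all in one cell and all with label $y$. Then $y\hat f_n\ge1$ on that cell. Otherwise, a small change of size $t$ in the coefficient of the block would lower $R_n$ by $kHt/n$ and raise the penalty by at most $\mu Ht/n$.

For a given cell and label, this configuration has probability at least

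$$\binom nk(A^2m)^{-k}(1-2^dA/m)^n\ge\frac12\Big(\frac n{A^2km}\Big)^k.$$

Take the cell of $x$ and the label $-f^*(x)$, and integrate over $x$. This proves (i).

For $\mu<1$, the same argument shows that $Y_i\hat f_n(X_i)\ge1$ whenever $X_i$ is alone in its block. This proves (ii). □

## 6. Proof of the results in Section 4

Assume $h\ge h_n$. For any fixed $T\ge1$ and large $n$,

$$1\le N\le(Th)^{-(1+\rho)}\quad\Longrightarrow\quad\Lambda(N\vee N_*)^{1-1/q}\le h^\gamma/T.\tag{13}$$

Indeed, by (6) the number $(Th)^{-(1+\rho)}$ satisfies (3), and $(1+\rho)(1-1/q)\ge1$.

**Proof of the upper bound in Theorem 4.1.** Let $a:=Th\vee m^{-1/(dr)}$. We may assume $a\le1/2$. Take the grid with sides in $[a^r,2a^r)$ in the $u$ directions and in $[a,2a)$ in the $v$ direction. Let $f_0$ agree with $f^*$ at the centre of each piece.

The two functions differ only where $|v-g(u)|\le Ca$, so $\mathcal E(f_0)\le Ca^\kappa$. By (13), $z\le h^\gamma/T+(n/m)^{(k-1)\vee1}$. If $\gamma>0$, Assumption 2 gives $M(t)\le Ct^{\kappa/\gamma}$. If $\gamma=0$, it gives $M(t)=0$ for $t\le1/A$, and we take $T$ large. Since $n^{-2}\le h^\kappa$, Theorem 2.1 yields the claim. □

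A small function can still have the correct sign. For lower bounds on the prediction error we therefore need to identify $\bar f$ exactly.

**Lemma 6.1.** *There is a constant $C_3$ with the following property. Let $f_0$ be constant on the pieces of a grid of size $N$, each piece being a union of boxes. Suppose that, for all coarse $\alpha$,*

$$\tilde R(f_0+f_\alpha)-\tilde R(f_0)\ge C_3\Lambda(N\vee N_*)^{1-1/q}\|f_\alpha\|_1-\frac\Lambda4I(\alpha).\tag{14}$$

*Then $\bar f=f_0$ with probability at least $1-2n^{-2}$.*

**Proof.** The coefficient vector $\alpha^0$ of $f_0$ is coarse. Apply Lemma 5.3 to the directional derivatives

$$F_B(f):=1\{n_B\le k_1\}\lim_{t\downarrow0}t^{-1}\big(\Phi_B(f_0+tf)-\Phi_B(f_0)\big).$$

The right-hand side of (14) is positively homogeneous in $\alpha$. By dominated convergence, it is a lower bound for $n^{-1}\sum_B\mathbb E^\circ F_B(f_\alpha)$.

Bound the derivative of $I$ as in (11), and use Lemma 3.2. For $C_3$ large, on the intersection of $\Omega$ with the event of Lemma 5.3, the derivative of $J$ at $\alpha^0$ in every coarse direction with $I(\alpha)=1$ is at least $\Lambda/2-n^{-2}>0$. By convexity, $\alpha^0$ is the only coarse minimizer. □

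**Proof of the lower bound in Theorem 4.1.** Write $\mathcal R:=\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_0(\hat f_n)$. All distributions below have uniform $Q$. Recall that $\hat f_n=\bar f$ on empty boxes, and that a given box is empty with probability $1-o(1)$.

For a small dyadic length $w$, define $P_w$ as follows. Put $a:=w^{1/r}$, $\zeta:=2^{-\gamma}/5$ and

$$s(u):=\sin\big(2\pi(u_1+\dots+u_{d-1})/w\big),\qquad g:=\tfrac12+as,\qquad f_1(u,v):=\operatorname{sign}(\tfrac12-v).$$

We ignore the null set $v=1/2$. Let $2\eta-1=\frac14\operatorname{sign}(g-v)|g-v|^\gamma$ where $\operatorname{sign}(g-v)=f_1$, and $\zeta$ times this expression elsewhere. For $a\le1/4$ and $A$ large, $P_w\in\mathcal P$.

*Step 1: clusters.* If $k\le k_1$, Theorem 2.2(i) gives $\mathcal R\ge c(n/m)^k$.

*Step 2: resolution.* Let $f$ be constant on dyadic cubes of side $w$, and let $|v-1/2|\le a/4$. On each period in $u_1$, we have $g-v\ge a/4$ on at least a third, and $g-v\le-a/4$ on at least a third. Under $P_w$, therefore,

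$$\mathcal E_0(f)\ge cw^{\kappa/r}.\tag{15}$$

Taking $w=2^{-L}$ gives $\mathcal R\ge cm^{-\kappa/(dr)}$.

Next suppose $h\ge h_0$ for a fixed $h_0>0$, so that $\Lambda$ is bounded below. On $\Omega$, there is a constant $c'>0$ such that every coarse $j$ with $|S_j|\le c'$ satisfies $C_0\sum_i|\psi_j(X_i)|<n\Lambda$. For $|S_j|\le n^{\varepsilon/2}/m$ this follows from (7). For the other $j$, the sum is at most $C(n|S_j|^{1-1/q}+n^{-\varepsilon/(2q)}H\log n)$.

Lemma 5.1(b) forces $\bar\alpha_j=0$ for all these $j$. So $\bar f$ is constant on dyadic cubes of a fixed side. The occupied boxes have total volume $o(1)$, and (15) gives $\mathcal R\ge c$. We may thus assume from now on that $h\le h_0$, for a constant $h_0$ of our choice.

*Step 3: smoothing.* We show that $\mathcal R\ge ch^\kappa$ if $\omega\le c_1h^\gamma$, for a small constant $c_1$. Choose $w$ with $h/8<a\le h/4$, work under $P_w$, and put $b_0:=\zeta a^\gamma/4\le1/20$.

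The function $(2\eta-1)f_1$ is at least $-b_0$ everywhere. It is at least $5b_0$ where $f_1s\ge1/2$ or $|v-1/2|\ge2a$. Hence $(2\eta-1)f_1\ge b_0+p$, where

$$p:=2b_0\big(3\cdot1\{f_1s\ge1/2\}-1\big)1\{|v-1/2|<2a\}.$$

For a perturbation $f$, put $t:=f_1f$. By convexity, the conditional hinge risk of $f_1+f$ exceeds that of $f_1$ by at least

$$(b_0+p)t_-+t_+/4\ge b_0|t|-pt .$$

Therefore

$$R(f_1+f_\alpha)-R(f_1)\ge b_0\|f_\alpha\|_1-\int pf_1f_\alpha .$$

The function $pf_1$ has mean zero over each interval of length $w$ in each variable $u_i$. So $\int pf_1\psi_j=0$ if $S_j$ has a side longer than $w$ in a $u$ direction. Otherwise,

$$\Big|\int pf_1\psi_j\Big|\le4b_0|S_j|^{-1/q}\min\{|S_j|,4a^{1+\rho}\}\le a^{\gamma+(1+\rho)(1-1/q)}\le\Lambda/4 .$$

By Lemma 5.2,

$$\tilde R(f_1+f_\alpha)-\tilde R(f_1)\ge(b_0-C_1\omega)\|f_\alpha\|_1-\frac\Lambda4I(\alpha).$$

Since $b_0\ge ch^\gamma$, we can choose $c_1$ so that $C_1\omega\le b_0/2$. Then (13), with $N=2$, $T$ large and $h_0$ small, gives (14). Thus $\bar f=f_1$ with probability $1-o(1)$, and

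$$\mathcal R\ge(1-o(1))\,\mathcal E_0(f_1)\ge ch^\kappa .$$

*Step 4: conflicting labels.* Suppose $\omega>c_1h^\gamma$ and $k\ge2$. Since $\omega\to0$ and $h\ge h_n$, this forces $\gamma>0$, $h\to0$ and $k\le k_1$. In particular, $\omega=(n/m)^{k-1}$. We show that $\mathcal R\ge c\omega^{\kappa/\gamma}$.

First consider a box $B$ on which $\eta=1/2$, and a coarse $f$. Reversing all labels preserves their law and turns $\Phi_B(f)$ into $\Phi_B(-f)$. So

$$\tilde R_B(f)-\tilde R_B(0)=\frac1n\mathbb E^\circ\Big[1\{n_B\le k_1\}\Big(\frac{\Phi_B(f)+\Phi_B(-f)}2-\Phi_B(0)\Big)\Big].\tag{16}$$

The integrand is non-negative by convexity.

Fix a block in $B$, with Haar function $\chi$. Consider the event that $B$ holds exactly $k$ observations, all in this block, with $Y_i=\chi(X_i)$. These events are disjoint for different blocks, and each has probability at least $c(n/m)^k$. On such an event, taking $f_\theta=\chi$ shows that $\Phi_B(0)\le\mu$.

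Now let $\pi\in[0,1]^k$ with $\sum_i\pi_i=\mu$. We have $l(y)\ge\pi_i(1-y)$ for all $y$, and $|\sum_i\pi_iY_if_\theta(X_i)|\le\mu HI(\theta)$. Hence

$$\Phi_B(\pm f)\ge\mu\mp\sum_i\pi_i(\chi f)(X_i).$$

Put $t:=(k-\mu)/k\ge\varepsilon/k$. Both vectors $(\mu/k,\dots,\mu/k)\pm(t,-t,0,\dots,0)$ are allowed choices of $\pi$. Using one for $f$ and the other for $-f$, we see that the integrand in (16) is at least $t|(\chi f)(X_1)-(\chi f)(X_2)|$.

Given the event, $X_1$ and $X_2$ are independent and uniform on the block. Since $f$ is coarse, $\chi f$ has mean zero there. By Jensen's inequality, the conditional mean of the integrand is at least $t$ times the average of $|f|$ over the block. Summing over blocks gives

$$\tilde R_B(f)-\tilde R_B(0)\ge2c_2\omega\int_B|f|,\tag{17}$$

where $c_2$ does not depend on $A$.

For general $\eta$, couple the labels with fair ones. Given the features and $n_B\le k_1$, they all agree except with probability at most $k_1\sup_B|2\eta-1|/2$. By Lemma 5.1(b), the left-hand side of (17) changes by at most $C_0k_1\sup_B|2\eta-1|\int_B|f|$.

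Let $w$ be the smallest dyadic length with $w^\gamma/4\ge(C_1+c_2)\omega$. If $w<K2^{-L}$, then $\omega^{\kappa/\gamma}\le Cm^{-\kappa/(dr)}$ and Step 2 suffices. Otherwise the strip $|v-1/2|<w$ is a union of boxes, up to a null set.

Take $g=1/2$. Let $2\eta-1=\frac14f_1|v-1/2|^\gamma$ outside the strip, and $\zeta'$ times this expression inside. Choose the constant $\zeta'\in(0,1]$ so that $C_0k_1\zeta'w^\gamma\le c_2\omega$. It does not depend on $A$, so this distribution lies in $\mathcal P$ for $A$ large.

Let $f_0$ equal 0 in the strip and $f_1$ outside. Use (17) and the coupling bound inside the strip. Outside, use Lemma 5.2 and $R_B(f_0+f)-R_B(f_0)\ge(w^\gamma/4)\int_B|f|$. For coarse $f$, this gives

$$\tilde R(f_0+f)-\tilde R(f_0)\ge c_2\omega\|f\|_1 .$$

The grid of $f_0$ has size $1/w\le C/h$, which is at most $(Th)^{-(1+\rho)}$ for large $n$. So (13), with $T$ large, gives (14). With probability $1-o(1)$, the estimator vanishes on all empty boxes of the strip. It predicts the wrong label on those with $v>1/2$, and hence $\mathcal R\ge cw^\kappa\ge c\omega^{\kappa/\gamma}$.

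*Conclusion.* If $\omega\le c_1h^\gamma$, then $(n/m)^{e_k}\le(n/m)^k+Ch^\kappa$. Moreover, $(n/m)^k\le h^\kappa$ when $k>k_1$. Steps 1–3 then give $\mathcal R\ge c\Delta$.

If $\omega>c_1h^\gamma$, then $\gamma>0$ and $h^\kappa\le C\omega^{\kappa/\gamma}$. For $k=1$ this is at most $Cn/m$, and Steps 1 and 2 suffice. For $k\ge2$, use Steps 1, 2 and 4. □

**Proof of Corollary 4.1.** The minimax bound follows from the usual hypercube construction (compare Mammen and Tsybakov 1999). Divide $[0,1)^{d-1}$ into cubes of side $w$. On each cube, either add to $g=1/2$ a rescaled smooth bump of height $a=w^{1/r}$, or do not. Take $Q$ uniform. Let $2\eta-1=\frac14\operatorname{sign}(g-v)|g-v|^\gamma$ for $|v-1/2|\le2a$, and $2\eta-1=\frac14f_1|v-1/2|^\gamma$ elsewhere.

Distributions that differ in one bump have squared Hellinger distance at most $Ca^{2\kappa-1+\rho}$. For any classifier, their two excess risks over that cube add up to at least $ca^\kappa w^{d-1}$. Take $a$ to be a small multiple of $n^{-1/(2\kappa-1+\rho)}$. The two sample distributions are then at total variation distance at most $1/2$. Summing over the cubes, as in Assouad's lemma, gives the bound $cn^{-\beta}$.

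For $\lambda=0$ we have $k=1$ and, by (6),

$$m\asymp n^qh^{\gamma q+(1+\rho)(q-1)}.\tag{18}$$

So $n/m$ decreases in $h$, and has the order of $h^\kappa$ at $h=h_{(q)}:=n^{-\beta_q/\kappa}$. Since $r\le2\kappa-1$, we also have $m^{-1/(dr)}\le h_n$. Choose the smallest $m$ with $h\ge h_{(q)}\vee h_n$. It satisfies Condition III, and Theorem 4.1 bounds the risk by $C(h_{(q)}\vee h_n)^\kappa$.

Now $\beta_q<\beta$ if and only if $(q-3)\gamma<1$. This proves (ii) and the upper bound in (i). For the lower bound in (i), use Theorem 4.1 when $h\ge h_{(q)}$, and Theorem 2.2(i) otherwise.

Finally, at $h\asymp h_n$, (18) gives $m\ge cnh_n^{-\gamma(q-2)}$. If $(q-4)\gamma>1+\rho$, then $n^2/m\to0$, and Theorem 2.2(ii) proves (iii). □
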